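\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\opt}{opt}

\let\geq\geqslant
\let\leq\leqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Splitting a Graph Fit to One-Dimensional Data\\ Takes Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  Daitch, Kelner and Spielman (ICML~2009) fit a weighted graph to data
  points by minimizing a quadratic quality measure. Cheng, Cheong, Lee
  and Ren gave a dynamic program for $n$ points on a line, motivated by
  change points in time series. We ask how hard it is to find the best
  split of such a sequence into two parts that are fitted separately.
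  We prove that this takes $\Theta(n^2)$ time on the Real-RAM. The lower
  bound is unconditional, and holds for sorted points whose gaps all
  lie between $0.95$ and~$2$. More generally, finding a
  $(1+\eps)$-optimal split takes $\Theta(n\min\{n,\log(1/\eps)\})$ time
  for every $\eps\leq n^{-6}$. We also show that the functions in the
  dynamic program can have exactly $2^{n-2}$ pieces for every~$n\geq3$,
  which answers a question of Cheng et al.
\end{abstract}

\section{Introduction}

Graph-based methods for clustering, classification and regression need
a weighted graph on the data. Daitch, Kelner and
Spielman~\cite{daitch09} obtain one by solving a fitting problem. Given
points $p_1,\dots,p_n$, they choose symmetric weights $w_{ij}\geq0$,
with $w_{ii}=0$, that minimize
\[
  Q=\sum_{i=1}^n\Big\|\sum_{j=1}^n w_{ij}(p_j-p_i)\Big\|^2
  \qquad\text{subject to}\qquad
  \sum_{j=1}^n w_{ij}\geq1 \quad\text{for all } i.
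\]
For points on a line, Cheng, Cheong, Lee and Ren~\cite{cheng} compute
optimal weights in $O(n^2)$ time. Their algorithm scans the points from
left to right and builds piecewise linear functions
$R_2,\dots,R_{n-1}$. These are stored implicitly, because the number of
pieces may double at each step. Using a theorem prover, Cheng et al.\
found ten points for which it does, and they asked whether such examples
exist for all~$n$.

The application suggested in~\cite{cheng} is to detect change points in
a time series by clustering the fitted graph. Since $Q$ measures how
well the graph fits, one can also use it directly, as in binary
segmentation~\cite{scott74}. A \emph{split} divides $p_1<\dots<p_n$ into
$p_1,\dots,p_j$ and $p_{j+1},\dots,p_n$, where $2\leq j\leq n-2$. Its
\emph{cost} $c_j$ is the sum of the optimal values of $Q$ for the two
parts. Thus $c^*=\min_j c_j$ is the best quality of a graph in which
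some gap is crossed by no edge. We ask how long it takes to find a
split of cost $c^*$, or a \emph{$(1+\eps)$-optimal} split, of cost at
most $(1+\eps)c^*$. A closely related task is to report the optimal
quality each time a new point arrives on the right.

When each part is fitted by a constant or a line in the least-squares
sense, prefix sums solve both tasks in linear time. A graph fit behaves
differently, as the following example shows. Start with $k-1$ gaps of
length one, so that the optimal weights are all one and $Q=2$. If we
append a gap of length $D\geq k$, the weight of the $j$th gap becomes
$jD/k$ for every $j<k$, and $Q$ becomes $(1+1/k)D^2$. If we append one
more gap of length one, the old weights return and $Q=2$ again. So the
last gap can probe the entire past, and be forgotten as soon as the next
point arrives. We will place $\Omega(n)$ independent probes of this kind
behind a past that has exponentially many pieces.

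We work on the Real-RAM, with the operations $+,-,\times,/,\sqrt{\ }$
and comparisons at unit cost, and without rounding of reals to integers.
For fixed $n$, an algorithm in this model is an algebraic computation
tree. Quadratic lower bounds for such trees are classical for the
NP-hard knapsack problem~\cite{benor83,gk97}. For geometric problems that
can be solved in polynomial time, quadratic lower bounds and polynomial
bounds on the update time are usually
conditional~\cite{dallant22,gajentaan95}. We know of no earlier
superlinear lower bound for any form of graph fitting on sorted points.

Exponentially many pieces are known in other parametric quadratic
programs, such as the Lasso~\cite{mairal12}, although they do not occur
for box constraints on a path or a tree~\cite{delpia26}. By themselves
they yield only a linear lower bound on the running time. The difficulty
is to show that the probes cannot share their work, even when the
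algorithm is approximate and reports only one index. Ben-Or's count of
connected components~\cite{benor83} does not apply directly, because the
relevant set of inputs is connected. The closest earlier techniques are
those of Grigoriev and Karpinski~\cite{grigoriev99,gk97} for exact
membership in polyhedra and arrangements, and of Cucker and
Grigoriev~\cite{cucker99} for approximating piecewise polynomial
functions. From~\cite{grigoriev99,gk97} we take the idea of
differentiating the product of the tests on a computation path. We
combine it with finite differences and with a grid argument that goes
back to Vitushkin (see~\cite{yomdin04}).

We prove that finding a $(1+\eps)$-optimal split takes
\[
  \Theta\big(n\min\{n,\log(1/\eps)\}\big)
\]
time for all $0\leq\eps\leq n^{-6}$, where $\log(1/0)=\infty$. In
particular, the best split takes $\Theta(n^2)$ time, and maintaining the
optimal quality takes $\Theta(n)$ amortized time per point, even if all
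points are known in advance. The lower bounds also hold for the expected
time of randomized algorithms that never err. The exact upper bound is
essentially contained in~\cite{cheng}. Our contributions are the lower
bounds, the matching approximation algorithm, and the worst-case
examples for all~$n$.

\section{A folding recurrence}

We call $d_j=p_{j+1}-p_j$ the $j$th \emph{gap}. Cheng et
al.~\cite[Lemma~2.1]{cheng} prove that some optimal solution has
positive weights only between consecutive points. We put
$x_j=d_jw_{j,j+1}$. The optimal quality $\opt(d_1,\dots,d_k)$ for a
sequence of $k$ gaps is then the minimum of
\[
  x_1^2+\sum_{j=2}^k(x_j-x_{j-1})^2+x_k^2
\]
over all non-negative $x_1,\dots,x_k$ with
\begin{equation}
  x_1\geq d_1,\qquad
  \frac{x_{j-1}}{d_{j-1}}+\frac{x_j}{d_j}\geq b_j\quad(3\leq j\leq k),
  \qquad x_k\geq d_k,
  \label{eq:constraints}
\end{equation}
where every \emph{threshold} $b_j$ equals one. (The constraint for $j=2$
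follows from $x_1\geq d_1$.) Section~\ref{sec:approx} will use other
thresholds, so the next lemma allows any $b_j\in[1,2]$. In this notation,
\[
  c_j=\opt(d_1,\dots,d_{j-1})+\opt(d_{j+1},\dots,d_{n-1}).
\]

For $k\geq2$ and $x\geq0$, let $V_k(x)$ be the minimum obtained when we
fix $x_k=x$ and drop both the term $x_k^2$ and the constraint
$x_k\geq d_k$. Then
\begin{equation}
  \opt(d_1,\dots,d_k)=\min_{x\geq d_k}\big(V_k(x)+x^2\big).
  \label{eq:opt}
\end{equation}
Let $g_k=V_k'/2$, let $\Gamma_k$ be the graph of $g_k$, and let
$\Gamma_k I$ be the part of $\Gamma_k$ over an interval $I$. The function
studied in~\cite{cheng} is $R_k(w)=2d_k(g_k(d_kw)+d_kw)$, so $R_k$ and
$g_k$ have the same number of pieces. The following lemma is the
recurrence of Cheng et al.\ in these coordinates.

\begin{lemma}
  \label{lem:fold}
  The function $g_k$ is continuous, piecewise linear and strictly
  increasing, with $g_k(0)<0$. We have $g_2(x)=\min\{x-d_1,x/2\}$. Put
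  $b=b_{k+1}$, $\rho=d_k/d_{k+1}$, and
  \[
    \phi_k(x)=\frac{x}{d_k}+\frac{x+g_k(x)}{d_{k+1}},
  \]
  and let $a_k$ be the smallest $x$ with $x+g_k(x)\geq0$ and
  $\phi_k(x)\geq b$. Then
  \[
    \Gamma_{k+1}=L_k\big(\Gamma_k[a_k,bd_k]\big)\cup
    M\big(\Gamma_k[a_k,\infty)\big),
  \]
  where the first term is omitted if $a_k\geq bd_k$, and
  \begin{align*}
    M(x,y)&=(x+y,\;y),\\
    L_k(x,y)&=\big(x',\;(1+\rho)(x'-x)-\rho y\big)
    \quad\text{with } x'=bd_{k+1}-x/\rho.
  \end{align*}
  If a point with abscissa $x$ is sent to a point with abscissa $x'$ in
  this union, then $V_{k+1}(x')=V_k(x)+(x'-x)^2$.
\end{lemma}
\begin{proof}
  For $k=2$ the best choice is $x_1=\max\{d_1,x/2\}$, which gives the
  formula for $g_2$. Assume that $g_k$ has the stated properties. For
  $x'\geq0$, the value $V_{k+1}(x')$ is the minimum of the strictly
  convex function $V_k(x)+(x'-x)^2$ over $x\geq\max\{0,bd_k-\rho x'\}$.
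  Its stationary point is the unique $x>0$ with $x+g_k(x)=x'$. This point
  is feasible if and only if $x\geq a_k$. In that case, differentiation
  gives $g_{k+1}(x')=x'-x=g_k(x)$, which is the map~$M$.

  One of the two inequalities defining $a_k$ is tight. If
  $a_k\geq bd_k$, this forces $a_k+g_k(a_k)=0$. Then all $x'\geq0$ have
  been covered, and $g_{k+1}(0)=-a_k<0$.

  If $a_k<bd_k$, it forces $\phi_k(a_k)=b$. For $0\leq x'<a_k+g_k(a_k)$,
  the minimum is attained at $x=bd_k-\rho x'$, which ranges over
  $(a_k,bd_k]$. Differentiation gives
  $g_{k+1}(x')=(1+\rho)(x'-x)-\rho g_k(x)$, which is the map $L_k$. The
  two maps agree at $(a_k,g_k(a_k))$, so $g_{k+1}$ is continuous. With
  $x=bd_k$ we get $g_{k+1}(0)=-x-\rho(x+g_k(x))<0$.

  Finally, consider a segment of \emph{width} (horizontal extent)
  $\ell$ and slope $\kappa>0$. The two maps act on these numbers by
  \begin{equation}
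    M:(\ell,\kappa)\mapsto\Big((1+\kappa)\ell,\;\frac{\kappa}{1+\kappa}\Big),
    \qquad
    L_k:(\ell,\kappa)\mapsto\Big(\frac{\ell}{\rho},\;\rho^2\kappa+(1+\rho)^2\Big).
    \label{eq:segment}
  \end{equation}
  All slopes thus remain positive.
\end{proof}

Both maps are affine with determinant one, so they preserve areas and
breakpoints. The point where the two images meet is a new breakpoint,
since by~\eqref{eq:segment} the slope exceeds one on its left and is less
than one on its right. The number of pieces at most doubles, so
$\Gamma_k$ has at most $2^{k-1}$ pieces. This bound is attained.

\begin{theorem}
  \label{thm:pieces}
  For every $n\geq3$, there are $n$ points on a line such that $R_k$ has
  exactly $2^{k-1}$ pieces for all $2\leq k\leq n-1$.
\end{theorem}
\begin{proof}
  We show by induction on $k$ that $d_1,\dots,d_k$ can be chosen so that
  $\Gamma_j$ has $2^{j-1}-1$ breakpoints for $2\leq j\leq k$, the gap
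  $d_k$ is arbitrarily close to $2k$, and all breakpoints of $\Gamma_k$
  are arbitrarily close to $(k,1)$. For $k=2$, take $d_1=1$ and $d_2=4$.

  For the inductive step, set $d_{k+1}=2(k+1)-\sigma$ for a small
  $\sigma>0$, and apply the hypothesis with a tolerance much smaller
  than $\sigma$. Since $\frac{k}{2k}+\frac{k+1}{d_{k+1}}>1$, every
  breakpoint $(x,y)$ of $\Gamma_k$ has $\phi_k(x)>1$. It also has $x+y>0$
  and $x<d_k$. So $a_k<x<d_k$, and $\Gamma_{k+1}$ has
  $2(2^{k-1}-1)+1=2^k-1$ breakpoints.

  Now let $\sigma\to0$. The value of $\phi_k$ at each breakpoint tends to
  $1=\phi_k(a_k)$. Both coordinates increase along $\Gamma_k$, and
  $\phi_k$ is a combination of them with coefficients that tend to
  positive limits. Hence $(a_k,g_k(a_k))$ also tends to $(k,1)$. In the
  limit, both $M$ and $L_k$ send $(k,1)$ to $(k+1,1)$, and so all
  breakpoints of $\Gamma_{k+1}$ tend to $(k+1,1)$.
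\end{proof}

\section{The algorithm}

We compute $\opt(d_1,\dots,d_k)$ for all $k$ in one scan. A second scan,
from right to left, treats the suffixes and so gives the costs of all
splits.

\subsection{A persistent representation}

The last piece of $\Gamma_k$ is known in advance. If all gaps are at
most $\Delta$ and $x\geq2k\Delta$, the unconstrained minimizer
$x_j=jx/k$ is feasible. Therefore
\begin{equation}
  g_k(x)=x/k\qquad\text{for } x\geq2k\Delta.
  \label{eq:last}
\end{equation}

We store the left endpoint and the breakpoints of $\Gamma_k$ in an AVL
tree, as triples $(x,y,v)$ with $y=g_k(x)$ and $v=V_k(x)$. By
Lemma~\ref{lem:fold}, the maps $M$ and $L_k$ act affinely on $(x,y)$ and
add a quadratic polynomial in $(x,y)$ to $v$. Maps of this form have
constant size and are closed under composition. Each node carries a
pending map and a reversal bit for its subtree, which are passed to its
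children when the node is visited. Nodes are copied instead of being
modified~\cite{driscoll89}, so subtrees can be shared, as in Rytter's
balanced grammars~\cite{rytter03}. Mapping or reversing a tree takes
constant time. Searching, splitting and joining take time proportional
to the height.

The functions $x+g_k(x)$ and $\phi_k(x)$ are increasing, so two searches
find $a_k$. A constant number of tree operations then produce
$\Gamma_{k+1}$. The minimum in~\eqref{eq:opt} is attained at the larger
of $d_k$ and the root of $x+g_k(x)$, and we evaluate $V_k$ there by
integrating $2g_k$ from the preceding stored point. This proves the
following lemma.

\begin{lemma}
  \label{lem:tree}
  If every $\Gamma_k$ has at most $P$ pieces, then the
  values~\eqref{eq:opt} can be computed online in $O(\log P)$ time each.
  In particular, $O(n)$ time per point always suffices.
\end{lemma}

\subsection{Keeping the number of pieces small}
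\label{sec:approx}

We raise a threshold slightly whenever the recurrence would otherwise
create a very short piece.

\begin{lemma}
  \label{lem:snap}
  Let $0<\eps\leq1$, and let all gaps lie in $[1,\Delta]$. The optimal
  quality of every prefix can be computed within a factor $1+\eps$,
  online, in $O(\log(n\Delta/\eps))$ time per point.
\end{lemma}
\begin{proof}
  For any thresholds, all slopes of $\Gamma_k$ lie between $1/k$ and
  $4k\Delta^2/d_k^2$. This follows by induction from~\eqref{eq:segment},
  as $(1+\rho)^2\leq4\Delta^2/d_{k+1}^2$. Put $\kappa^*=4n\Delta^2$ and
  $\tau=\eps/(6+3\kappa^*)$.

  In step $k$ we first compute $a_k$ for $b_{k+1}=1$. Suppose that
  $a_k<d_k$, and that the first breakpoint to the right of $a_k$ has
  abscissa $z<a_k+\tau$. Then we set $b_{k+1}=\phi_k(z)$, which moves
  $a_k$ to $z$. Otherwise we keep $b_{k+1}=1$. The slopes of $\phi_k$
  are at most $2+\kappa^*$, so $1\leq b_{k+1}\leq1+\eps/3$. Multiplying a
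  feasible solution by $1+\eps/3$ makes it feasible for the raised
  thresholds. Each optimal value therefore grows by a factor between $1$
  and $(1+\eps/3)^2\leq1+\eps$.

  Call a piece \emph{inner} if it is neither the first nor the last. We
  claim that the width $\ell$ and slope $\kappa$ of every inner piece
  satisfy $\kappa\ell^2\geq\tau^2/n$. The curve $\Gamma_2$ has no inner
  piece, and by~\eqref{eq:segment} neither map decreases $\kappa\ell^2$.
  If $a_k\geq b_{k+1}d_k$, every inner piece of $\Gamma_{k+1}$ is the
  image of an inner piece of $\Gamma_k$. Otherwise, the segment that ends
  at $b_{k+1}d_k$ becomes the first piece of $\Gamma_{k+1}$, and every
  inner piece is the image of a whole bounded piece of
  $\Gamma_k[a_k,\infty)$. By our rule, such a piece is an inner piece of
  $\Gamma_k$ or has width at least $\tau$. The claim follows.

  Inner pieces thus have width at least $\tau/\sqrt{n\kappa^*}$, and
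  by~\eqref{eq:last} they lie over $[0,2n\Delta]$. Their number is
  polynomial in $n\Delta/\eps$, and Lemma~\ref{lem:tree} applies.
\end{proof}

When only a good split is needed, we can remove the dependence on
$\Delta$.

\begin{theorem}
  \label{thm:upper}
  Given $n$ sorted points on a line and $0\leq\eps\leq1$, a
  $(1+\eps)$-optimal split can be found in
  $O(n\min\{n,\log(n/\eps)\})$ time.
\end{theorem}
\begin{proof}
  Lemma~\ref{lem:tree} gives the bound $O(n^2)$, so let $\eps>0$. A
  solution for split $j$ is a vector $x=(x_i)_{i\neq j}$. The square root
  of its cost is a norm $\|x\|$, and the all-ones vector $\one$ has
  norm~$2$. By the Cauchy--Schwarz inequality, $x_i\leq\sqrt n\,\|x\|$.
  Let
  \[
    H_j=\max\big\{d_1,\,d_{j-1},\,d_{j+1},\,d_{n-1},\,
    \max_i\min\{d_i,d_{i+1}\}\big\},\qquad H=\min_jH_j.
  \]
  The vector $H_j\one$ is feasible for split $j$, and every feasible
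  vector has an entry of at least $H_j/2$. Hence
  $H^2/(4n)\leq c^*\leq4H^2$.

  Put $\alpha=\eps/(200n)$, and form a second instance by moving each gap
  to the nearest value in $[\alpha H,\,6nH/\alpha]$. Suppose that $x$ is
  feasible for a split in one of the two instances, and that
  $\|x\|\leq3H$. We claim that $(1+2\alpha)x+\alpha H\one$ is feasible for
  the same split in the other instance. A constraint involving a gap of
  at most $\alpha H$ is satisfied by the additive term. In any other
  constraint, the gaps that differ are at least $6nH/\alpha$ in both
  instances, so they carry total weight at most $\alpha$. The unchanged
  gaps carry weight at least $1-\alpha$, and
  $(1+2\alpha)(1-\alpha)\geq1$. This proves the claim. The conversion
  increases the norm by at most $8\alpha H\leq\frac{\eps}{10}\sqrt{c^*}$.

  We rescale the second instance and apply Lemma~\ref{lem:snap} to it in
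  both directions, with accuracy $\eps/10$. This takes
  $O(n\log(n/\eps))$ time. In the second instance, the split with the
  smallest estimate has a solution of norm at most
  \[
    (1+\tfrac{\eps}{20})(1+\tfrac{\eps}{10})\sqrt{c^*}
    \leq(1+\tfrac{\eps}{5})\sqrt{c^*}\leq3H.
  \]
  Converting it back shows that its true cost is at most
  $(1+\frac{3\eps}{10})^2c^*\leq(1+\eps)c^*$.
\end{proof}

\section{The lower bound}

Let $n$ be large, let $m=\lfloor n/10\rfloor$, and let $r$ be an integer
with $3\leq r\leq n/3$. Our instances start with $r$ fixed gaps that
create $K=2^{r-3}$ breakpoints, each sharp enough to be detected by an
approximate algorithm. These are followed by $m$ independent probes. All
thresholds equal one.

\subsection{A curve with many corners}

We set $d_1=1$ and
\[
  d_j=\frac{2}{1+\gamma_j},\qquad\text{where}\quad
  \gamma_j=\frac{100^{\,j-r}}{1000\,n}\qquad(2\leq j\leq r).
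\]
A \emph{corner} of $\Gamma_k$ is a subarc made of two segments with
different slopes. If their widths are $\ell,\ell'$ and their slopes are
$\kappa,\kappa'$, its \emph{area} is $\ell\ell'|\kappa-\kappa'|$, the area
of the parallelogram that they span. Distances are measured in the
maximum norm.

\begin{lemma}
  \label{lem:corners}
  For $3\leq k\leq r$, the curve $\Gamma_k$ has $2^{k-3}$ pairwise
  disjoint corners within distance $10\gamma_k$ of $(1,0)$. Each has area
  at least $\gamma_3^2$, and both of its segments have width at least
  $\gamma_3d_k/d_2\geq\gamma_3/2$.
\end{lemma}
\begin{proof}
  Let $2\leq k<r$, and note that $1\leq\rho\leq1.01$. For a point
  $(1+u,y)$ of $\Gamma_k$ we have
  \begin{equation}
    2\big(\phi_k(1+u)-1\big)=\gamma_k+\gamma_{k+1}
    +(2+\gamma_k+\gamma_{k+1})u+(1+\gamma_{k+1})y.
    \label{eq:phi}
  \end{equation}
  Its image under $L_k$ is $(1+u',y')$, where
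  \[
    u'=-\frac{\gamma_k+\gamma_{k+1}+(1+\gamma_k)u}{1+\gamma_{k+1}},
    \qquad y'=(1+\rho)(u'-u)-\rho y.
  \]
  If $|u|,|y|\leq\gamma_{k+1}$, then $|u'|\leq2.01\gamma_{k+1}$ and
  $|y'|\leq8\gamma_{k+1}$. So the images of such a point under both $L_k$
  and $M$ lie within $10\gamma_{k+1}$ of $(1,0)$.

  On $\Gamma_2$ we have $y=u$ for $u\leq1$, and~\eqref{eq:phi} gives
  $1-\gamma_3<a_2<1$. The segment $\Gamma_2[a_2,a_2+\gamma_3]$ therefore
  has $|u|,|y|\leq\gamma_3$. Its two images form a corner of $\Gamma_3$.
  By~\eqref{eq:segment}, one has width $2\gamma_3$ and slope $1/2$, and
  the other has width $\gamma_3d_3/d_2$ and slope at least~$5$. This
  settles the case $k=3$.

  For $k\geq3$, the points of the corners of $\Gamma_k$ have
  $|u|,|y|\leq10\gamma_k=\gamma_{k+1}/10$. The right-hand side
  of~\eqref{eq:phi} is then positive, as is $1+u+y$. So the corners lie
  over the open interval $(a_k,d_k)$, and each gives two disjoint corners
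  of $\Gamma_{k+1}$. Areas are preserved, and by~\eqref{eq:segment} widths
  are multiplied by at least $d_{k+1}/d_k$.
\end{proof}

\subsection{Independent probes}

After $d_r$ we append $m$ blocks of five gaps,
\[
  s_i,\ \tfrac32,\ e_i,\ \tfrac32,\ \tfrac32\qquad(1\leq i\leq m),
\]
with variables $s_i,e_i\in[0.95,1.05]$. The remaining gaps are $3/2$,
except that $d_{n-1}=1$. The gap $s_i$ has index $k_i=r+5i-4$. The $i$th
\emph{probe} is the split that removes the gap between $s_i$ and~$e_i$.

Consider first the left part of a probe. Let $\Gamma^\circ$ be the
shortest subarc of $\Gamma_r$ that contains the $K$ corners of
Lemma~\ref{lem:corners}. As $\Gamma_r$ is monotone, $\Gamma^\circ$ lies
within $1/(100n)$ of $(1,0)$. So for $r\leq k\leq n-1$, the arc
$M^{k-r}(\Gamma^\circ)$ lies over $[0.99,1.01]$. For $r\leq k<n-1$, its
points $(x,y)$ satisfy $x+y\geq0.99$ and
\[
  \frac{x}{d_k}+\frac{x+y}{d_{k+1}}\geq0.99\Big(\frac12+\frac23\Big)>1.
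\]
By Lemma~\ref{lem:fold} and induction, $M^{k-r}(\Gamma^\circ)$ is part of
$\Gamma_k$, and
\[
  V_k\big(x+(k-r)y\big)=V_r(x)+(k-r)y^2
  \qquad\text{for }(x,y)\in\Gamma^\circ.
\]
Let $I_i$ be the interval over which $M^{k_i-r}(\Gamma^\circ)$ lies, and
define $F_i(s)=V_{k_i}(s)+s^2$ on $I_i$. The last equation shows that
$I_i$ and $F_i$ do not depend on any of the variables. The function $F_i$
is piecewise quadratic with at most $2^{r-1}$ pieces.

We now require $s_i\in I_i$. The convex function $V_{k_i}(x)+x^2$ has
positive derivative on $I_i$, so~\eqref{eq:opt} gives
$\opt(d_1,\dots,d_{k_i})=F_i(s_i)$. This value is at least $1+s_i^2$, and
the vector $(1,\dots,1,s_i)$ is feasible. Hence
$1.98\leq F_i(s_i)\leq2.03$.

The right part of the probe starts with the gap $e_i$ and has $l_i\geq3$
further gaps, the last of which is~$1$. A solution with first entry $x$
and last entry $x'$ costs at least $x^2+x'^2+(x-x')^2/l_i$. This convex
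function has positive partial derivatives at $(e_i,1)$, so its minimum
over $x\geq e_i$ and $x'\geq1$ is
\[
  G_i(e_i)=e_i^2+1+(e_i-1)^2/l_i.
\]
Linear interpolation between $e_i$ and $1$ has this cost, and it is
feasible because $2\cdot0.95>3/2$. So $G_i(e_i)$ is the optimal quality
of the right part. The function $G_i$ is increasing on $[0.95,1.05]$, and
its range there contains $[1.95,2.05]$. We can therefore replace $e_i$ by
a new variable $t_i\in[1.95,2.05]$, setting $e_i=G_i^{-1}(4-t_i)$.

\begin{lemma}
  \label{lem:probes}
  Given $s\in I_1\times\dots\times I_m$ and $t\in[1.95,2.05]^m$, the
  instance can be constructed with $O(n)$ operations. Its gaps lie in
  $[0.95,2]$. The $i$th probe costs $4+F_i(s_i)-t_i<4.1$, and every other
  split costs more than~$5$.
\end{lemma}
\begin{proof}
  Only the last claim remains to be shown. We have
  $c_j\geq d_1^2+d_{j-1}^2+d_{j+1}^2+d_{n-1}^2$. Unless split $j$ is a
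  probe, one of $d_{j-1}$ and $d_{j+1}$ is at least $3/2$, and so
  $c_j\geq2+1.5^2+0.95^2>5$.
\end{proof}

Although $F_i$ is convex and increasing, its corners show up in third
differences. Fix $h,\eta>0$. For a continuous function $F$ on a compact
interval $I$, put
\[
  \Psi_F(s)=\big|F(s+3h)-3F(s+2h)+3F(s+h)-F(s)\big|.
\]
We say that $F$ \emph{oscillates $K$ times} if there are $K$ pairwise
disjoint closed intervals $J$ such that $J+[0,3h]$ lies in the interior
of $I$ and $\Psi_F$ takes every value in $[0,\eta]$ on~$J$.

\begin{lemma}
  \label{lem:oscillate}
  For $h=\gamma_3/8$ and $\eta=\gamma_3^4/64$, every $F_i$ oscillates $K$
  times.
\end{lemma}
\begin{proof}
  The map $M$ preserves areas and does not decrease widths. So
  $M^{k_i-r}(\Gamma^\circ)$ has $K$ disjoint corners of area at least
  $\gamma_3^2$, whose segments have widths between $4h$ and~$1$. Consider
  one of them, with its breakpoint at abscissa $z$. The slope jumps at
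  $z$ by some $\beta$ with $|\beta|\geq\gamma_3^2$. On $[z-4h,z+4h]$, the
  function $F_i$ is the sum of a quadratic polynomial and
  $\beta\max\{s-z,0\}^2$. On $J=[z-3h,z-2h]$ we thus have
  $\Psi_{F_i}(s)=|\beta|(s+3h-z)^2$, which grows from $0$ to
  $|\beta|h^2\geq\eta$.
\end{proof}

\subsection{The probes cannot share their work}

An algebraic computation tree has nodes that apply one of
$+,-,\times,/,\sqrt{\ }$ to inputs, real constants or earlier values, and
nodes that branch on the sign of a value. We use two standard results.
\begin{itemize}
\item If a tree of depth $T$ decides membership in a subset of
  $\Reals^N$, then this subset has $2^{O(T+N)}$ connected
  components~\cite{benor83}.
\item If a straight-line program with $T$ steps computes a function of
  $N$ variables, then $O(T+N)$ steps compute its gradient~\cite{baur83}.
  The proof by the chain rule also covers square roots of positive
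  numbers.
\end{itemize}
The next lemma is not specific to graph fitting.

\begin{lemma}
  \label{lem:sum}
  Let $F_i:I_i\to\Reals$, for $1\leq i\leq m$, oscillate $K$ times with
  parameters $h$ and $\eta$. Put $I=I_1\times\dots\times I_m$ and
  $\delta=\eta/(128mK)$. Suppose that an algebraic computation tree of
  depth $T$ with inputs $(s,t)\in\Reals^m\times\Reals^m$
  \begin{enumerate}
  \item[(i)] accepts if $s\in I$ and $F_i(s_i)-\delta<t_i<F_i(s_i)$ for
    all $i$, and
  \item[(ii)] accepts only if $s\in I$ and $t_i\leq F_i(s_i)+\delta$ for
    all $i$.
  \end{enumerate}
  Then $T+m=\Omega(m\log K)$. The same holds for a tree that flips coins,
  always obeys (i) and~(ii), and takes at most $T$ expected steps on
  every input.
\end{lemma}

The idea is to recover all $m$ values $F_i(s_i)$ at once, as a critical
point of a barrier function on the accepted inputs. Four such critical
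points give all $m$ third differences. We obtain an $m$-dimensional set
that has a short description and yet passes through many boxes of a
$2m$-dimensional grid.

\begin{proof}
  We insert a sign test of the divisor or radicand before every division
  and square root. This at most doubles the depth, so there are at most
  $9^T$ paths. Call an input \emph{regular} if all inputs near it follow
  the same path. The other inputs lie on the boundaries of finitely many
  semi-algebraic sets, and so form a set of measure zero.

  \paragraph{Barrier functions.}
  Let $\pi$ be an accepting path that is followed by some input. Consider
  its straight-line program, where every square root whose radicand was
  found to be zero is replaced by the constant zero. Let $f_1,f_2,\dots$
  be the tested values that were found to be non-zero, in order. Let
  $U_\pi$ be the set of inputs for which the program gives each $f_j$ the
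  same sign as on $\pi$. All divisors and all remaining radicands are
  among the $f_j$. So $U_\pi$ is open and semi-algebraic, and all values
  of the program are analytic on it.

  Suppose that a component $U$ of $U_\pi$ contains a regular input that
  follows $\pi$. The values that were found to be zero vanish near this
  input, and hence on all of $U$. So every input in $U$ follows $\pi$ and
  is accepted.

  On $U_\pi$ we define
  \[
    \Lambda_\pi=\log\prod_j\frac{f_j^2}{1+f_j^2}\;\leq\;0.
  \]
  At a boundary point of a component of $U_\pi$, the first $f_j$ whose
  sign condition fails is continuous, and therefore zero. So
  $\Lambda_\pi$ tends to $-\infty$ there. The gradient of $\Lambda_\pi$ is
  the gradient of the product divided by the product. It is
  semi-algebraic and can be computed in $O(T+m)$ steps.

  \paragraph{The grid.}
  We build a grid in the space $\Reals^{2m}$ with coordinates $(s,q)$. On
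  the $s_i$-axis we choose $K+1$ grid values so that each of the $K$
  intervals on which $F_i$ oscillates lies strictly between its own pair
  of consecutive values. On the $q_i$-axis the grid values are
  $0,\eta/K,\dots,\eta$. This gives $K^{2m}$ closed boxes.

  For a box $B$, let $W_B\subset\Reals^{5m}$ be the set of tuples
  $(s,t^0,t^1,t^2,t^3)$ such that, for all $i$,
  \begin{itemize}
  \item $s_i$ is interior to the $s_i$-range of $B$, and
    $[s_i,s_i+3h]$ lies in the interior of $I_i$;
  \item $\Psi_{F_i}(s_i)$ differs by less than $\eta/(4K)$ from the
    midpoint of the $q_i$-range of $B$;
  \item $F_i(s_i+\nu h)-\delta<t^\nu_i<F_i(s_i+\nu h)$ for
    $\nu=0,1,2,3$.
  \end{itemize}
  The set $W_B$ is bounded and open, and it is non-empty because the
  functions oscillate. Write $s^\nu=s+\nu h\one$. By~(i), we can choose a
  tuple in each $W_B$ whose four inputs $(s^\nu,t^\nu)$ are regular and
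  accepted. Some quadruple of paths $(\pi_0,\pi_1,\pi_2,\pi_3)$ is followed
  by the chosen tuples of at least $K^{2m}/9^{4T}$ boxes. We call these
  boxes \emph{good}.

  \paragraph{Critical points.}
  Choose $C>0$ so large that $\Lambda_{\pi_\nu}(s^\nu,t^\nu)\geq-C\delta$
  for all $\nu$ and the tuples of all good boxes. The map
  \[
    (s,t^0,\dots,t^3)\mapsto
    \big(-\nabla_t\Lambda_{\pi_\nu}(s^\nu,t^\nu)\big)_{\nu=0,\dots,3}
    \in\Reals^{4m}
  \]
  is smooth on the open set where $(s^\nu,t^\nu)\in U_{\pi_\nu}$ for all
  $\nu$. By Sard's theorem, it has a regular value
  $(\lambda^0,\dots,\lambda^3)\in[C,2C]^{4m}$. The preimage $Z$ of this
  value is semi-algebraic of dimension at most $m$. So is the image
  $Y\subset\Reals^{2m}$ of $Z$ under the continuous semi-algebraic map
  \begin{equation}
    (s,t^0,\dots,t^3)\mapsto(s,q),\qquad
    q_i=\big|t^3_i-3t^2_i+3t^1_i-t^0_i\big|.
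    \label{eq:project}
  \end{equation}

  We claim that $Y$ meets the interior of every good box. Take the tuple
  chosen for the box, fix $\nu$, and let $U$ be the component of
  $U_{\pi_\nu}$ that contains $(s^\nu,t^\nu)$. Consider the function
  \[
    t\mapsto\Lambda_{\pi_\nu}(s^\nu,t)+\langle\lambda^\nu,t\rangle
  \]
  on the open set of all $t$ with $(s^\nu,t)\in U$. Put
  $\bar t_i=F_i(s_i+\nu h)+\delta$. Every $t$ at which the function is at
  least as large as at $t^\nu$ satisfies
  \[
    \langle\lambda^\nu,\bar t-t\rangle
    \leq\langle\lambda^\nu,\bar t-t^\nu\rangle+C\delta
    \leq(4m+1)C\delta.
  \]
  All inputs in $U$ are accepted, so by~(ii) no coordinate of $\bar t-t$
  is negative. It follows that
  \begin{equation}
    \big|t_i-F_i(s_i+\nu h)\big|\leq4m\delta\qquad\text{for all } i.
    \label{eq:close}
  \end{equation}
  The set of these $t$ is thus bounded, and it is closed because the
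  barrier tends to $-\infty$ at the boundary of $U$. So the function has
  a maximizer $\hat t^\nu$. This point satisfies~\eqref{eq:close}, and the
  gradient of the function vanishes there. Hence
  $(s,\hat t^0,\dots,\hat t^3)\in Z$. Its image $(s,q)$ has
  $|q_i-\Psi_{F_i}(s_i)|\leq32m\delta=\eta/(4K)$ for all $i$, and so lies in
  the interior of the box.

  \paragraph{Counting boxes.}
  A \emph{grid flat} is obtained by fixing some coordinates, possibly
  none, to grid values. The projection of $Y$ to any $m+1$ coordinates
  has measure zero. After a small generic translation of the grid, $Y$
  therefore misses all grid flats of codimension greater than $m$, and it
  still meets every good box. There are at most $4^m(K+1)^m$ grid flats
  $\Pi$ of codimension at most~$m$.

  The set $Y\cap\Pi$ is the image under~\eqref{eq:project} of the set of
  points of $Z$ that are mapped into $\Pi$. A tree of depth $O(T+m)$
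  decides membership in the latter set: it runs the four programs while
  checking the signs of the $f_j$, compares the four gradients with
  constants, and checks the equations of $\Pi$. So $Y\cap\Pi$ has
  $2^{O(T+m)}$ components.

  For each good box, take a face $E$ of smallest dimension that meets
  $Y$, possibly the box itself, and let $\Pi$ be its affine hull. As $Y$
  misses the relative boundary of $E$, some component of $Y\cap\Pi$ lies
  in the relative interior of $E$. The flat and the component determine
  $E$, and $E$ is a face of at most $2^m$ boxes. We conclude that
  \[
    K^{2m}/9^{4T}\;\leq\;2^m\cdot4^m(K+1)^m\cdot2^{O(T+m)},
  \]
  and so $K^m\leq2^{O(T+m)}$.

  \paragraph{Coin flips.}
  We stop a randomized tree after $8T$ steps and reject if it has not
  finished. Every outcome of the coins then gives a deterministic tree
  that obeys~(ii). By Markov's inequality, the four inputs of any tuple
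  in any $W_B$ are all accepted with probability at least $1/2$. By
  averaging, there is an outcome for which at least half of the sets
  $W_B$ contain a set of accepted tuples of positive measure. We choose
  regular tuples for these boxes only, and the argument above loses just
  a factor of two.
\end{proof}

\begin{theorem}
  \label{thm:lower}
  Let $0\leq\eps\leq n^{-6}$. Finding a $(1+\eps)$-optimal split of $n$
  sorted points on a line takes $\Theta(n\min\{n,\log(1/\eps)\})$ time on
  the Real-RAM. The lower bound holds for algebraic computation trees,
  for the expected time of randomized algorithms that never err, and when
  all gaps lie in $[0.95,2]$. It also holds for computing $c^*$, or the
  optimal qualities of all prefixes, within a factor $1+\eps$. Deciding
  whether $c^*\geq4$ takes $\Theta(n^2)$ time.
\end{theorem}
\begin{proof}
  The upper bounds follow from Theorem~\ref{thm:upper} and
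  Lemma~\ref{lem:tree}. For the lower bounds, take
  \[
    r=\big\lfloor\min\{n/3,\;\tfrac{1}{168}\log_2(1/\eps)\}\big\rfloor.
  \]
  This tends to infinity with $n$, uniformly in $\eps$. With the
  parameters of Lemma~\ref{lem:oscillate}, and as $2\cdot10^8<2^{28}$, the
  number $\delta$ of Lemma~\ref{lem:sum} satisfies
  \[
    \delta=\frac{\gamma_3^4}{2^{13}mK}
    \geq4\,n^{-5}\,2^{-28r}\geq4\,\eps^{5/6}\eps^{1/6}=4\eps.
  \]

  Suppose that a $(1+\eps)$-optimal split can be found in $T$ steps. We
  build a tree with inputs $(s,t)$. It rejects unless
  $s\in I_1\times\dots\times I_m$ and $t\in[1.95,2.05]^m$. Otherwise it
  constructs the instance of Lemma~\ref{lem:probes} and finds a
  $(1+\eps)$-optimal split. This split must be a probe, say the $i$th. The
  tree evaluates $F_i(s_i)$ in $O(r)$ steps by binary search over the
  pieces of $F_i$, whose endpoints and coefficients are constants of the
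  tree. It accepts if the cost $4+F_i(s_i)-t_i$ is at least~$4$.

  The inputs in condition~(i) of Lemma~\ref{lem:sum} pass the range check,
  since $1.98\leq F_i\leq2.03$. All their probes cost more than $4$, so they
  are accepted. Conversely, an accepted input has
  $c^*\geq4/(1+\eps)\geq4-\delta$, and so $t_i\leq F_i(s_i)+\delta$ for
  every $i$. This is condition~(ii). Lemma~\ref{lem:sum} gives
  $T+O(n)=\Omega(m(r-3))$, and hence $T=\Omega(nr)$.

  Given a value in $[c^*,(1+\eps)c^*]$ instead of a split, the tree accepts
  if this value is at least $4$, and the same argument applies. It also
  applies, with $\eps=0$, when we are told only whether $c^*\geq4$.
  Finally, approximate optimal qualities for all prefixes of the sequence
  and of its mirror image yield a $(1+\eps)$-optimal split in $O(n)$ further
  steps.
\end{proof}

\section{Conclusion}

The exponential growth observed by Cheng et al.\ occurs for every $n$,
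and its cost cannot be avoided by a better representation. Any Real-RAM
algorithm that reports the optimal quality of every prefix, or merely
locates the best split, must spend linear time per point. Our lower bound
does not apply to fitting one graph to the whole sequence.

The bound counts algebraic operations, and our hardest instances have
gaps with $\Theta(n)$ significant bits. It says nothing about machines
that can round real numbers, and our proof does not cover randomized
algorithms that may err. It also leaves open the case of coarse accuracy:
for constant $\eps$, Theorem~\ref{thm:upper} gives $O(n\log n)$ time, and
we have no superlinear lower bound.

To divide the data into any number of parts by dynamic programming, one
needs the optimal quality of every contiguous subsequence.
Lemma~\ref{lem:tree} computes all of these in $O(n^3)$ time. We do not
know whether $O(n^2)$ time suffices.

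\end{document}
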